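# The Sampling Cost of Convergence-Rate-Matching Discretizations of Nesterov's Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

State-triggered control turns an accelerated optimization flow into a variable-stepsize forward-Euler method that keeps the exponential decay of the flow. The value of this guarantee depends on how many samples the trigger spends. We determine this number for Nesterov's high-resolution differential equation on smooth strongly convex functions with condition number $\kappa=L/\mu$. Every deterministic self-triggered rule needs order $\kappa$ samples to reduce the error by a constant factor. An explicit event-triggered rule needs only order $\kappa^{2/3}$, with no dependence on the third derivative of the objective. No deterministic event-triggered rule that matches the rate of the flow does better, for any resolution parameter $s\le 1/L$. At the customary value $s=1/L$, the exact order is $\kappa^{3/4}$.

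## 1 Introduction

This paper continues the study, begun by Vaquero and Cortés [15], of discretizations in which the vector field of an optimization flow is held constant until a trigger requests a new sample. Their designs are of two kinds. A self-trigger fixes the stepsize at the start of the step, while an event trigger watches the objective along the step and decides when to stop. In [15] these are two versions of one estimate, and they receive the same stepsize guarantee. We ask whether watching the step can change the order of the number of samples, and what the smallest possible order is.

**Summary of Results**

We answer both questions for Nesterov's high-resolution flow. Among deterministic triggers that match its exponential decay, the least worst-case number of samples per time interval of length $1/\sqrt\mu$ is as follows.

| | $s=1/L$ | best $s\in[0,1/L]$ |
|---|---|---|
| self-triggered | $\Omega(\kappa)$ | $\Theta(\kappa)$ |
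| event-triggered | $\Theta(\kappa^{3/4})$ | $\Theta(\kappa^{2/3})$, at $s=\mu^{1/3}L^{-4/3}$ |

More precisely, for $\mu/L^2\le s\le 1/L$ the event-triggered cost is

$$\Theta\big(\beta^{-1}+\kappa\sqrt\beta\big),\qquad \beta=\sqrt{\mu s}.$$

The first term is the stability restriction seen on quadratics. The second is a nonlinear effect: at a sample, the Hessian multiplies a velocity slightly different from the one along which it has just been observed. Our trigger uses neither the minimizer nor a Lipschitz constant of the Hessian. The same analysis gives the upper bound in expectation for exponentially distributed stepsizes, which require no monitoring.

**Related Work**

**State-Triggered Control.** For Nesterov's flow, the stepsize guaranteed in the supplement of [15] is at most of order $\sqrt\mu/L$. It also deteriorates with the Lipschitz constant of the Hessian and with the initial error. The sequel [16] treats heavy-ball dynamics with displaced gradients, performance-based triggers and higher-order holds. Our design borrows auxiliary trigger states [6], decaying thresholds [12] and clock-dependent Lyapunov functions [8]. Deriving an event trigger from a reference schedule is in the spirit of rollout designs [2]. Here the reference is a Poisson clock.

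**Accelerated Methods in Optimization.** The flow and its Lyapunov function come from [13]. A change of variables removes the Hessian from such flows [1], and explicit Euler in the new variables accelerates fully [18]. We study what timing alone achieves in the position-velocity variables of [15], and do not propose a competitor to Nesterov's method. Poisson clocks appear in continuized acceleration [5], and exponential steps in [19]. The work [4] observes that an exponential step makes a Hessian-vector product with the *previous* direction an unbiased estimate of the gradient increment. Forward Euler uses the *new* direction, and our second term is the cost of that difference.

Our lower bounds use a resisting oracle [9]. Rotating trajectories are known worst cases for stationary methods [7, 11], and equally spaced frequencies are used in [10] to keep a trajectory from returning close to itself. We use the same device, together with a Hessian that reacts to the decisions of the trigger.

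## 2 Preliminaries

### 2.1 Notation and Assumptions

Let $\mathcal S^1_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\mathcal S^2_{\mu,L}$ its subclass of functions with Lipschitz Hessian. No bound on the latter Lipschitz constant is prescribed or supplied to the triggers. The dimension and the initial state are arbitrary. We write $\|x\|_A^2=\langle Ax,x\rangle$ and identify $\mathbb C$ with $\mathbb R^2$. Constants in $O(\cdot)$ are absolute.

Rescaling $f$ by $1/\mu$ and time by $\sqrt\mu$, we assume

$$\mu=1,\qquad L=\kappa,\qquad 0\le\beta\le\kappa^{-1/2},\qquad b:=1+\beta.$$

In the analysis we also set $x_*=0$ and $f(x_*)=0$.

### 2.2 Nesterov's High-Resolution Dynamics

With $p=(x,v)$, $g=\nabla f(x)$ and $H=\nabla^2f(x)$, the flow and Lyapunov function of [13] are

$$\dot x=v,\qquad \dot v=a:=-2v-\beta Hv-bg,\tag{1}$$

$$V=bf(x)+\tfrac14\|v\|^2+\tfrac14\|v+2x+\beta g\|^2 .$$

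Differentiating along (1) gives $\dot V=-\mathcal D$, where

$$\mathcal D=\|v\|^2+\tfrac\beta2\langle Hv,v\rangle+b\langle g,x\rangle+\tfrac{b\beta}2\|g\|^2 .$$

We have $V\le bf+2\|x\|^2+\frac54\|v\|^2+\beta^2\|g\|^2$. The standard inequalities $\langle g,x\rangle\ge f+\frac12\|x\|^2\ge\|x\|^2$, $\|g\|^2\le2\kappa f$ and $\|Hv\|^2\le\kappa\langle Hv,v\rangle$ then give

$$V\le\tfrac52\mathcal D,\qquad \|x\|^2+\|v\|^2\le\mathcal D,\qquad \beta\|a\|^2\le12\mathcal D,\qquad V\le 8f+\tfrac54\|v\|^2.\tag{2}$$

### 2.3 Triggered Forward-Euler Discretization

Consider a finite or infinite sequence of sampling times $0=t_0<t_1<\cdots$ with no finite accumulation point. A hat denotes the value at the latest sample, and $\sigma$ the time elapsed since then. The discretization is

$$\dot x=\hat v,\qquad\dot v=\hat a.\tag{3}$$

Let $N(t)$ count the samples in $[0,t]$. Let $S(t)=2\int_0^t\sigma$ be the sum of the squared stepsizes $h_k=t_{k+1}-t_k$, with the last step truncated at $t$. Put $\operatorname{gap}(t)=f(x(t))/f(x_0)$.

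An *instance* consists of $f\in\mathcal S^2_{1,\kappa}$, an initial state $p_0$ and a number $\bar V\ge V(p_0)$, $\bar V>0$. A *trigger* is a deterministic assignment of sampling times to instances. Two objectives *agree* at a point if they have the same value, gradient and Hessian there. For fixed $p_0$ and $\bar V$:

- An *event trigger* keeps its sampling times in $[0,t]$ when $f$ is replaced by an objective that agrees with it on $x([0,t])$.
- A *self-trigger* keeps $t_1,\dots,t_{k+1}$ when $f$ is replaced by an objective that agrees with it at $x(t_0),\dots,x(t_k)$.

Both may have unlimited memory. Given $C\ge1$ and $\alpha>0$, a trigger is *$(C,\alpha)$-matching with sampling rate $\nu$* if, on every instance,

$$V(p(t))\le C\bar Ve^{-\alpha t}\quad\text{and}\quad N(t)\le\nu(1+t)\qquad\text{for all }t\ge0.$$

The decay required in [15] corresponds to $C=1$ and $\alpha=1/4$. The computable choice $\bar V=4(\|\nabla f(x_0)\|^2+\|v_0\|^2)$ lies between $V(p_0)$ and $16\kappa V(p_0)$.

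## 3 Event-Triggered Discretization of Nesterov's Model

Let $\beta>0$, and for a small absolute constant $\epsilon>0$ set

$$h=\epsilon\min\{\beta,\ 1/(\kappa\sqrt\beta)\}.\tag{4}$$

Write $r=a+2v=-\beta Hv-bg$. The trigger records the accumulated sampling error in a filter,

$$\dot e=-e+\hat r+\beta H\hat v+bg,\qquad e(0)=0,\tag{5}$$

and monitors

$$U=\tfrac14\|v+h\hat a\|^2+\tfrac14\|v+\beta g+h\hat r\|^2+6\|e+h\hat r\|^2+R,\qquad R=\frac{\beta(\sigma^2+2h\sigma+3h^2)}{360h}\|\hat a\|^2.$$

For any such quantity $Y$, let $Y^+$ be its value after a hypothetical sample at the current time, obtained by removing the hats and setting $\sigma=0$. Neither $U$ nor $U^+$ involves the minimizer. Our certificate is

$$W=U+bf(x)+\|x\|^2+\langle v+\beta g-e,\,x\rangle .$$

Its additional terms do not jump, so $W-W^+=U-U^+$. The next result is proved in the supplementary material.

**Proposition 3.1.** *For a sufficiently small absolute $\epsilon$ and any sampling times, $W\ge\frac34V$ and $W(0)\le\frac32V(p_0)$. Between samples,*

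$$\dot W+\frac{W^+-W}{h}\le-\frac13W.\tag{6}$$

Thus, whenever $W$ fails to decay under the held vector field, a new sample lowers it. This suggests the following rule.

---

**Algorithm 1:** Event-triggered forward Euler

**Initialization:** state $p_0$, bound $\bar V$, $e=0$, $t_0=0$;

**for** $k=0,1,\dots$ **do**

&emsp;Sample $\hat v$ and $\hat a$ at time $t_k$;

&emsp;Follow (3) and (5) until the first time $t=t_{k+1}$ at which $U-U^+=\frac h8\bar Ve^{-t/4}$;

**end**

---

**Theorem 3.2.** *Algorithm 1 is an event trigger, and for all $t\ge0$:*

*(i) $V(p(t))\le2\bar Ve^{-t/4}$;*

*(ii) $N(t)\le1+(12+t)/h$.*

*As a consequence, it is $(2,\frac14)$-matching with sampling rate $O(\beta^{-1}+\kappa\sqrt\beta)$. For $\beta=\kappa^{-2/3}$,*

$$f(x(t_k))-f(x_*)\le2\bar V\exp\big(3-\epsilon k/(4\kappa^{2/3})\big).$$

*Proof.* The difference $U-U^+$ depends only on the past trajectory, vanishes right after a sample and is continuous until the next one. So the rule is an event trigger with positive stepsizes.

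Let $w=e^{t/4}W/\bar V\ge0$. Between samples, (6) and the triggering rule give $\dot w\le\frac18-\frac1{12}w$. At each sample after $t_0$, $w$ drops by $h/8$. Since $w(0)\le\frac32$, we have $w\le\frac32$ throughout, which proves (i). Moreover,

$$0\le w(t)\le\tfrac32+\tfrac t8-\tfrac h8(N(t)-1).$$

This proves (ii) and excludes Zeno behavior. The last claim follows from $t_k\ge kh-12$. ∎

**Corollary 3.3.** *If the stepsizes are instead independent and exponentially distributed with mean $h$, then $\mathbb E\,V(p(t))\le2V(p_0)e^{-t/3}$.*

*Proof.* The left side of (6) is the drift of $W$ under Poisson sampling of intensity $1/h$. Hence $e^{t/3}W$ is a nonnegative local supermartingale, and $\mathbb E\,W(t)\le e^{-t/3}W(0)$. ∎

This variant costs one gradient and one Hessian-vector product per step.

## 4 Lower Bounds on the Sampling Rate

Here we show that Algorithm 1 is optimal and that no self-trigger comes close to it. Throughout, $\kappa\ge81$, $\lambda=\min\{\kappa,1/\beta\}\ge9$, and $\bar V=V(p_0)$.

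**Theorem 4.1.**

*(i) For every self-trigger and every $N\in\mathbb N$, there is a two-dimensional instance such that $\operatorname{gap}(t_k)\ge(1-4/\kappa)^k$ for all $k\le N$, and*

$$V(p(t))\ge\tfrac1{26}(1-4/\kappa)^{N(t)}V(p_0)\quad\text{whenever }N(t)\le N.$$

*(ii) For every $T>0$ there is $c_T>0$, depending only on $T$, with the following property. Every event trigger has an instance on which $\operatorname{gap}(t)\ge\frac14$ and $V(p(t))\ge\frac1{52}V(p_0)$ whenever*

$$t\le T\quad\text{and}\quad N(t)\le c_T(\lambda+\kappa\sqrt\beta).$$

*As a consequence, for fixed $(C,\alpha)$, matching self-triggers have $\nu=\Omega(\kappa)$, and matching event triggers have $\nu=\Omega(\lambda+\kappa\sqrt\beta)=\Omega(\kappa^{2/3})$.*

At $\beta=0$ the flow is the heavy-ball flow, and [15, Proposition 3.2] yields a matching self-trigger with stepsizes $\Omega(1/\kappa)$. Together with Theorems 3.2 and 4.1, this gives the table in the introduction.

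The proof of (ii) combines two instances. The first penalizes long steps.

**Lemma 4.2.** *For $f(z)=\frac\lambda2|z|^2$ on $\mathbb C$, there is an initial state with $\|v_0\|^2\le4f(x_0)$ such that, for all sampling times,*

$$\operatorname{gap}(t)\ge1-\frac{9N(t)}{4\lambda}\qquad\text{and}\qquad \operatorname{gap}(t)\ge e^{-\min\{3t,\,9N(t)/\lambda\}}\Big(1+\frac{\lambda S(t)}2\Big).$$

*Proof.* The roots of $\zeta^2+(2+\beta\lambda)\zeta+b\lambda$ are nonreal. Take one of them and start at $p_0=(1,\zeta)$. A step of length $\theta$ multiplies the state by $1+\theta\zeta$, and

$$|1+\theta\zeta|^2\ge1-3\theta+\lambda\theta^2\ge1-9/(4\lambda).$$

Since $\lambda\ge9$, we also have $1-3\theta+\lambda\theta^2/2\ge\max\{e^{-3\theta},e^{-9/\lambda}\}$. Therefore $|1+\theta\zeta|^2$ is at least this maximum times $1+\lambda\theta^2/2$. Multiply over the steps. ∎

The second instance, constructed in the supplementary material, stalls every trigger whose steps are neither long nor numerous.

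**Proposition 4.3.** *There is an absolute constant $\gamma>0$ such that, if $T\ge2$ and $\kappa\beta^{3/2}\ge T^\gamma$, every event trigger has an instance on which $\operatorname{gap}(t)\ge\frac12$ whenever*

$$t\le T,\qquad S(t)\le\beta T,\qquad N(t)\le T^{-\gamma}\kappa\sqrt\beta.\tag{7}$$

*The dimension, $p_0$, $x_*$, $f(x_*)$, $f(x_0)$ and $\nabla f(x_0)$ do not depend on the trigger, and $\|v_0\|^2\le4f(x_0)$.*

The idea is the following. During a step the gradient changes at rate $H\hat v$, but the next sample uses $Hv=H\hat v+\sigma H\hat a$. A stiff direction almost orthogonal to $\hat v$ barely affects the gradient, yet exerts a force of order $\beta\kappa\sigma\|\hat a\|$ at the sample. On a fast spiral, $\|\hat a\|$ has order $\beta^{-1/2}$. Once $\sigma\gg1/(\kappa\sqrt\beta)$, this force can hold back the descent and use it to sustain the spiral.

*Proof of Theorem 4.1.* All instances below satisfy $\|v_0\|^2\le4f(x_0)$. Hence $V(p_0)\le13f(x_0)$ by (2).

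(i) Let $K\subset\mathbb C$ be finite and contain $0$. By Lemma S.1, some $f\in\mathcal S^2_{1,\kappa}$ has, on $K$, the value and gradient of $\frac\kappa4|x|^2$ but Hessian $2I$. At these points $a=-2bv-\frac{b\kappa}2x$. Start at $(1,\zeta)$, where $\zeta^2+2b\zeta+b\kappa/2=0$.

Once $x(t_0),\dots,x(t_k)$ belong to $K$, the self-trigger has determined $t_{k+1}$. We may therefore add $x(t_{k+1})$ to $K$ and continue, up to $k=N$. On the resulting objective, a step of length $\theta$ multiplies the state by $1+\theta\zeta$, and

$$|1+\theta\zeta|^2=1-2b\theta+\tfrac{b\kappa}2\theta^2\ge1-4/\kappa.$$

The claims follow from $f(x(t_k))=\frac\kappa4|x(t_k)|^2$ and $V\ge\frac14|v|^2\ge\frac\kappa8|x|^2$.

(ii) Put $T'=2e^{3T}$ and $c_T=(T')^{-\gamma}/10$. If $\kappa\beta^{3/2}<(T')^\gamma$, the sample budget is at most $\lambda/5$, and Lemma 4.2 suffices.

Otherwise $\lambda=1/\beta\le\kappa\sqrt\beta$. Take the direct sum of the instances of Proposition 4.3, with parameter $T'$, and Lemma 4.2. Scale the initial state of the latter so that both blocks start with the same objective value. The proposition applies because, with the quadratic block fixed, the trigger acts as an event trigger on the other block.

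If $S(t)\le\beta T'$, the first block has gap at least $\frac12$. If not, the quadratic block has gap at least $e^{-3T}T'/2=1$. The gap of the sum is the average of the two, so it is at least $\frac14$.

For the consequences, fix $T$ with $Ce^{-\alpha T}<\frac1{52}$ and use $N(T)\le\nu(1+T)$. ∎

A trigger that gives up matching the decay in continuous time still cannot reach Nesterov's $O(\sqrt\kappa)$ steps per constant factor.

**Corollary 4.4.** *There is an absolute $c>0$ such that, for all large $\kappa$ and all $\beta\in[0,\kappa^{-1/2}]$, every event trigger has an instance with $\operatorname{gap}(t)\ge\frac14$ whenever $N(t)\le c\sqrt\kappa\log\kappa$. If its stepsizes never exceed $\kappa^{c-1/2}$, the budget can be raised to $\kappa^{1/2+c}$.*

*Proof.* Let $N\le\kappa^{1/2+c}$ be the budget and $T=\kappa^{10c}$. If $\lambda\ge5N$, use Lemma 4.2. Otherwise $\beta=1/\lambda\ge\kappa^{-1/2-c}/5$. For small $c$ we then have $\kappa\beta^{3/2}\ge T^\gamma$ and $N\le T^{-\gamma}\kappa\sqrt\beta$, and we use the same direct sum.

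If $S(t)\le\beta T$, then $t\le\sqrt{NS(t)}\le T$ and Proposition 4.3 applies. Under the stepsize cap this is the only case, because $S(t)\le N\kappa^{2c-1}\le\beta T$. With the smaller budget, $S(t)>\beta T$ gives the quadratic block a gap of at least $\kappa^{-9c}T/2\ge1$. ∎

## 5 Conclusions and Future Work

We have determined the sampling cost of matching the decay of Nesterov's flow by forward Euler. Monitoring the step lowers the optimal exponent of the condition number from $1$ to $2/3$, and no deterministic matching trigger lowers it further. The following questions remain open.

*Other classes of triggers.* Our lower bounds do not cover randomized rules. For deterministic rules that do not match the continuous-time decay, Corollary 4.4 leaves the exact exponent undetermined.

*Smaller classes of instances.* The construction in Proposition 4.3 uses a dimension that grows with $\kappa$, a chosen initial velocity and a rapidly varying Hessian. The cost may be smaller in fixed dimension, for the particular initialization of [13], or under a prescribed bound on the third derivative and the initial error.

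# Supplementary Material

## S1 Proof of Proposition 3.1

Write $\mathcal LY=\dot Y+(Y^+-Y)/h$ and $d=v-\hat v=\sigma\hat a$. Put

$$z_1=v+h\hat a,\qquad z_2=v+2x+\beta g+h\hat r,\qquad z_3=e+h\hat r.$$

Expanding $\|z_2\|^2$ shows that

$$W=bf+\tfrac14\|z_1\|^2+\tfrac14\|z_2\|^2+6\|z_3\|^2-\langle z_3,x\rangle+R.\tag{8}$$

• **Exact identities.** From (3) and (5),

$$\mathcal Lf=\langle g,v-d\rangle,\qquad\mathcal Lz_1=a,\qquad\mathcal Lz_2=-bg-\beta Hd,\qquad\mathcal Lz_3=-z_3+h\hat r-\beta Hd.$$

For any vector $z$, we have $\mathcal L\|z\|^2=2\langle z,\mathcal Lz\rangle+\|z^+-z\|^2/h$. With $Z=\beta(1+\sigma^2/h^2)\|\hat a\|^2$, direct computation and (2) give

$$\mathcal LR=\tfrac1{360}\big(3\beta\|a\|^2-Z\big)\le\tfrac1{10}\mathcal D-\tfrac1{360}Z.$$

• **Error terms.** Let $E=\mathcal D+Z+\|z_3\|^2$. Since $\|d\|\le h\sqrt{Z/\beta}$, the two restrictions in (4) give

$$\|d\|\le\epsilon\sqrt{\beta E},\qquad\beta\|Hd\|\le\epsilon\sqrt E.$$

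By (2), the vectors $g,a,r,\hat a,\hat r$ are $O(\sqrt{E/\beta})$, and $x,v,z_1,z_2,z_3$ are $O(\sqrt E)$. In particular, $h$ times the inner product of any two vectors from the first list is $O(\epsilon E)$. This covers all the terms $\|z_i^+-z_i\|^2/h$. Also $R=O(hZ)$.

• **Decay.** The leading part of $\mathcal L$ applied to the first three terms of (8) is

$$b\langle g,v\rangle+\tfrac12\langle v,a\rangle-\tfrac b2\langle v+2x+\beta g,g\rangle=-\mathcal D.$$

Consequently,

$$\mathcal LW=-\mathcal D-12\|z_3\|^2+\langle z_3,x-v\rangle+\mathcal LR+O(\epsilon E),$$

$$W=V+6\|z_3\|^2-\langle z_3,x\rangle+O(\epsilon E).$$

By (2), $V/3\le\frac56\mathcal D$ and $\langle z_3,\frac23x-v\rangle\le\frac54\|z_3\|\sqrt{\mathcal D}\le\frac1{20}\mathcal D+8\|z_3\|^2$. Hence

$$\mathcal LW+\tfrac13W\le-\tfrac1{60}\mathcal D-2\|z_3\|^2-\tfrac1{360}Z+O(\epsilon E),$$

which is nonpositive for small $\epsilon$. This is (6).

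• **Comparison with $V$.** Since $h\le\epsilon\beta$, both $h^2\|\hat a\|^2$ and $\|d\|^2$ are $O(\epsilon R)$. Thus $h^2\|\hat r\|^2=O(\epsilon(V+R))$, and (8) gives

$$W=V+R+6\|z_3\|^2-\langle z_3,x\rangle+O\big(\sqrt\epsilon\,(V+R)\big).$$

As $6\|z_3\|^2-\langle z_3,x\rangle\ge-\|x\|^2/24\ge-V/12$, we obtain $W\ge\frac34V$.

At $t=0$ we have $z_3=h\hat r$ and $\|a\|^2=O(\kappa V)$, so $R=O(\beta h\kappa V)=O(\epsilon V)$. Therefore $W(0)=(1+O(\sqrt\epsilon))V(p_0)\le\frac32V(p_0)$. ∎

## S2 Objectives With Prescribed Derivatives

We use two published extension theorems for data on a compact set $K\subset\mathbb R^n$. In both, $x,x'$ range over $K$ and $y=x'-x$.

**(E1)** [3, Theorem 2.4]. Suppose $\varphi(x')-\varphi(x)-\langle g(x),y\rangle\ge\frac1{2M}\|g(x')-g(x)\|^2$. Then $(\varphi,g)$ are the value and gradient on $K$ of a convex function with $M$-Lipschitz gradient.

**(E2)** Whitney's theorem [14, Chapter VI, Theorem 4]. Suppose $H$ is symmetric and the remainders

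$$H(x')-H(x),\qquad g(x')-g(x)-H(x)y,\qquad\varphi(x')-\varphi(x)-\langle g(x),y\rangle-\tfrac12\langle H(x)y,y\rangle$$

are bounded by constant multiples of $\|y\|$, $\|y\|^2$ and $\|y\|^3$, respectively. Then $(\varphi,g,H)$ are the value, gradient and Hessian on $K$ of a function with Lipschitz Hessian.

The next lemma joins two such extensions with a standard logarithmic cutoff. Related gluing arguments appear in [17].

**Lemma S.1.** *Let $K$ be compact and $\Psi\in\mathcal S^1_{2,\kappa/2}$. Let $\Phi$ have Lipschitz Hessian near $K$, and suppose that on $K$ we have $\Phi=\Psi$, $\nabla\Phi=\nabla\Psi$ and $2I\preceq\nabla^2\Phi\preceq\frac\kappa2I$. Then some $f\in\mathcal S^2_{1,\kappa}$ equals $\Phi$ near $K$.*

*Proof.* Let $d$ be the distance to $K$. Choose $d_0>0$ such that the eigenvalues of $\nabla^2\Phi$ lie in $[\frac32,\frac{\kappa+1}2]$ wherever $d\le d_0$. There, integration from a nearest point of $K$ gives $\|\nabla(\Phi-\Psi)\|\le2\kappa d$ and $|\Phi-\Psi|\le\kappa d^2$.

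For $j=1,\dots,J$, take a mollified indicator equal to $1$ where $d\le4^{-j}d_0$ and to $0$ where $d\ge2\cdot4^{-j}d_0$. Their derivatives have disjoint supports. Their average $\varphi$ therefore satisfies $\|\nabla\varphi\|\le C/(Jd)$ and $\|\nabla^2\varphi\|\le C/(Jd^2)$, with $C$ independent of $J$.

Let $\tilde\Psi\in\mathcal S^2_{2,\kappa/2}$ be a mollification of $\Psi$, and set $f=\varphi\Phi+(1-\varphi)\tilde\Psi$. Its Hessian is Lipschitz. It differs from $\varphi\nabla^2\Phi+(1-\varphi)\nabla^2\tilde\Psi$ by at most $5C\kappa/J+o(1)$ as the mollification radius tends to zero. Choose $J$, and then the radius, so that this is at most $\frac12$. ∎

## S3 Proof of Proposition 4.3

Write $X\lesssim Y$ for $X\le T^CY$, where $C$ is absolute and independent of $\gamma$. Put $\delta=T^{-\gamma/11}$. Taking $\gamma$ large makes any quantity $\lesssim\sqrt\delta$ as small as needed. Define

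$$\omega=\sqrt{\delta/\beta},\qquad\tau=\delta\beta,\qquad\Theta=\delta^7\kappa,\qquad\sigma_0=\frac1{\beta\omega\Theta},\qquad\sigma_1=\frac\beta{\delta^3}.$$

The assumptions $\kappa\beta^{3/2}\ge\delta^{-11}$ and $\kappa\beta^2\le1$ give $1/\kappa\le\beta\le\delta^{22}$. Under (7), it follows that

$$\begin{gathered}\sigma_0\le\tau\le\sigma_1,\qquad1/\omega\le\delta,\qquad\omega\sigma_1\le\delta,\qquad\omega^2\sigma_1\ge1,\\ \Theta\sigma_1^2\le\delta,\qquad\omega^2\le\delta\kappa,\qquad N(t)\sigma_0\le\delta^3.\end{gathered}\tag{9}$$

In Steps 1–7 we fix sampling times and a final time $t_*$ at which (7) holds. Step 8 lets the trigger choose them.

• **Step 1: A reference spiral.** We work in $\mathbb R\times\mathbb C^n$, with $n=\lceil100\omega T\rceil$, and call the two factors *slow* and *fast*. For $j=1,\dots,n$, set

$$\eta=\frac1{10T},\qquad\omega_j=\omega\Big(1+\frac jn\Big),\qquad\zeta_j=-\eta+i\omega_j,\qquad\lambda_j=\frac{|\zeta_j|^2}b\Big(1+\frac1{\omega_j}\Big).$$

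Then $\omega^2/2\le\lambda_j\le5\omega^2$. Let $A=\operatorname{diag}(4,\lambda_1,\dots,\lambda_n)$, $B=2I+\beta A$, and

$$\bar x(t)=\Big(e^{-\eta t},\ \Big(\frac{\rho\,e^{\zeta_jt}}{\sqrt n\,\zeta_j}\Big)_{j}\Big),\qquad F=\ddot{\bar x}+B\dot{\bar x}+bA\bar x.$$

The slow component of the force $F$ is $F_0=\phi_0e^{-\eta t}$, and its fast components are $F_j=(\phi_j-i)\dot{\bar x}_j$, where

$$\phi_0=\eta^2-(2+4\beta)\eta+4b\in[3,5],\qquad\phi_j=2+\beta\lambda_j-2\eta-\eta/\omega_j\in[1,3].$$

Choose $\rho>0$ by $\rho^2\cdot\frac1n\sum_{j\ge1}\phi_j=\eta\phi_0$, so that $\eta\le\rho^2\le5\eta$. Writing $F^{\rm f}$ for the fast part of $F$, we obtain on $[0,T]$

$$\langle F,\dot{\bar x}\rangle=0,\qquad\langle F^{\rm f},\dot{\bar x}\rangle\gtrsim1,\qquad-\langle F,\ddot{\bar x}\rangle=\rho^2e^{-2\eta t}\cdot\tfrac1n\textstyle\sum_j\omega_j\gtrsim\omega.\tag{10}$$

• **Step 2: The Hessian along the trajectory.** Start at $p_0=(\bar x(0),\dot{\bar x}(0))$. At $x(t)$ we prescribe the value $\frac12\|x\|_A^2+\psi$, the gradient $Ax+q$ and the Hessian $A+G$, where

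$$\dot\psi=\langle q,\hat v\rangle,\qquad\dot q=G\hat v,\qquad\psi(0)=0,\quad q(0)=0.\tag{11}$$

The matrix $G$ is driven by a scalar state $u$ through two continuous piecewise linear functions:

- $\xi(u)$ equals $\omega\sigma_1$ for $u\le0$, equals $\omega\sigma_0$ for $u\ge\tau$, and is linear in between.
- $\chi(u)$ equals $1$ for $|u|\le2\tau$, equals $0$ for $|u|\ge3\tau$, and is linear in between.

Set

$$m_1=\frac{F^{\rm f}}{\langle F^{\rm f},v\rangle},\qquad m_0=F-\langle F,v\rangle m_1,\qquad m=m_0-\xi(u)m_1,\qquad\ell=-\langle m,\hat a\rangle,$$

$$G=\frac{\chi(u)}{\beta\xi(u)}\,mm^\top,\qquad\dot u=\min\Big\{1,4-\frac u\tau\Big\}-\frac{\sigma\ell}{\xi(u)},\qquad u(0)=0.$$

We have $\langle m,v\rangle=-\xi$ and $\langle m,\hat v\rangle=-\xi+\sigma\ell$. The minimum equals $1$ on the support of $\chi$. Therefore

$$a=-Bv-b(Ax+q)+\chi(u)m,\qquad\dot q=-\beta^{-1}\chi(u)\,\dot u\,m.\tag{12}$$

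Within a step, $x$ and $v$ are affine in time and $u$ solves a scalar Lipschitz equation. The construction is thus well defined while $\langle F^{\rm f},v\rangle>0$. The data at time $t$ depend only on the sampling times before $t$.

We claim that, on all of $[0,t_*]$,

$$\|x-\bar x\|_A+\|v-\dot{\bar x}\|+\|q\|_{A^{-1}}\le\sqrt\delta.\tag{13}$$

The left side is continuous and initially zero. It suffices to assume (13) on an initial interval and show that the left side is then $\lesssim\delta$ there. This is done in Steps 3–5.

We first record what (13) implies. By (10), $\langle F^{\rm f},v\rangle\gtrsim1$, so $\|m_i\|\lesssim1$ and $\|m-F\|\lesssim\sqrt\delta$. Equation (12) gives $\|a-\ddot{\bar x}\|\lesssim\omega\sqrt\delta$. Since $\omega\sigma\le\omega\sqrt{\beta T}\lesssim\sqrt\delta$ and $\|\dddot{\bar x}\|\lesssim\omega^2$, we conclude that

$$\|\hat a-\ddot{\bar x}\|\lesssim\omega\sqrt\delta,\qquad\|\hat v-\dot{\bar x}\|\lesssim\sqrt\delta,\qquad\omega/M\le\ell\le M\omega\tag{14}$$

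for some $1\le M\lesssim1$. In particular $\|\hat a\|\lesssim\omega$, $\dot u\le1$ and $u\le4\tau$.

• **Step 3: The gradient perturbation is small.** Define $X_0(u)=\beta^{-1}\int_0^u\chi$ and $X_1(u)=\beta^{-1}\int_0^u\chi\xi$. Both are at most $3\delta$ in absolute value. Integrating (12) by parts gives $q=q_1+q_2$, with

$$q_1=-X_0(u)m_0+X_1(u)m_1,\qquad\dot q_2=X_0(u)\dot m_0-X_1(u)\dot m_1,\qquad q_2(0)=0.$$

The fast parts of $\dot m_0$ and $\dot m_1$ are $\lesssim\omega$. Their slow parts are $\dot F_0$ and $0$. Hence $\|\dot m_i\|_{A^{-1}}\lesssim1$, and

$$\|q_1\|\lesssim\delta,\qquad\|\dot q_2\|_{A^{-1}}\lesssim\delta,\qquad\|q\|_{A^{-1}}\lesssim\delta.\tag{15}$$

• **Step 4: The force is rarely switched off.** Call step $k$ *bad* if $|u(t_k)|>2\tau$. We show that

$$\sum_{k\text{ bad}}h_k\lesssim\delta.\tag{16}$$

Where $u<0$, (14) gives $\dot u\ge1-M\sigma/\sigma_1$. Integrating the derivative of $\max\{-u,0\}$ shows that the time spent in this region is at most $MS/(2\sigma_1)\lesssim\delta^3$. Since $\dot u\le1$, a step starting below $-2\tau$ spends at least $\min\{h_k,\tau\}$ there.

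Where $u>\tau$, we have $\dot u\le1-\sigma/(M\sigma_0)$. Thus $\dot u\le-1$ there, except during the first $2M\sigma_0$ time units of each step. The total increase of $\max\{u-\tau,0\}$, and hence also its total decrease, is at most $2M\sigma_0N\lesssim\delta^3$. The time spent in this region is at most $4M\sigma_0N$. A step starting above $2\tau$ either stays in the region or contributes a decrease of at least $\tau$.

Together these bounds give $\sum_{\rm bad}\min\{h_k,\tau\}\lesssim\delta^3$. Distinguishing $h_k\le\beta/\delta$ from $h_k>\beta/\delta$, we have

$$h_k\le\delta^{-2}\min\{h_k,\tau\}+\delta h_k^2/\beta.$$

Summing and using $S\le\beta T$ proves (16).

• **Step 5: The trajectory follows the spiral.** Let $a^\circ=-Bv-b(Ax+q_2)+m_0$. Then $\|\dot a^\circ\|\lesssim\omega^2$, and (12) gives

$$a-a^\circ=-bq_1-\xi m_1-(1-\chi)m.$$

The errors $y=x-\bar x+A^{-1}q_2$ and $w=v-\dot{\bar x}$ vanish initially. By (10) they satisfy

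$$\dot y=w+r_1,\qquad\dot w=-Bw-bAy-\langle F,w\rangle m_1+r_2,$$

where $r_1=-\sigma\hat a+A^{-1}\dot q_2$ and $r_2=\hat a-a^\circ$. By (15),

$$\|r_1\|_A+\|r_2\|\lesssim\omega^2\sigma+\delta+\mathbf 1_{\{\text{the current step is bad}\}}.$$

The integral of the right side is $\lesssim\delta$, by (16) and $\omega^2S\le\delta T$.

Consider the energy norm $(b\|y\|_A^2+\|w\|^2)^{1/2}$ separately on the slow and fast factors. The vector $m_1$ has no slow part, so the slow norm grows at rate at most $\sqrt b\,\|r_1\|_A+\|r_2\|$. It is therefore $\lesssim\delta$. In particular the slow component $w_0$ satisfies $|w_0|\lesssim\delta$.

On the fast factor, the additional term in the derivative of half the squared norm is

$$-\langle F,w\rangle\langle m_1,w\rangle=-\frac{\langle F^{\rm f},w\rangle^2}{\langle F^{\rm f},v\rangle}-F_0w_0\langle m_1,w\rangle\lesssim\delta\,\|w^{\rm f}\|.$$

So the fast norm is also $\lesssim\delta$. Together with (15), this establishes (13) on $[0,t_*]$.

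• **Step 6: The data are strongly convex and smooth.** For $t,t'\in[0,t_*]$, put $\Delta=|t-t'|$ and $\varrho=\min\{1,\omega\Delta\}$. We first show that

$$\|x(t')-x(t)\|_A\gtrsim\varrho.\tag{17}$$

For the reference spiral, $\|\bar x(t')-\bar x(t)\|_A^2\gtrsim\frac1n\sum_j(1-\cos\omega_j\Delta)$. If $\omega\Delta\le1$, each term is $\gtrsim\omega^2\Delta^2$. Otherwise, comparison with the integral gives

$$\frac1n\sum_j\cos\omega_j\Delta\le\frac{2|\sin(\omega\Delta/2)|}{\omega\Delta}+\frac{\omega T}n<0.97.$$

Thus (17) holds for $\bar x$. By (13) and (14), the increment of $x-\bar x$ has $A$-norm $\lesssim\sqrt\delta\,\varrho$, so it holds for $x$.

Next let $\mathcal I=\int_t^{t'}\langle q(\theta)-q(t),\dot x(\theta)\rangle\,d\theta$. We claim that

$$|\mathcal I|+\|q(t')-q(t)\|^2/\kappa\lesssim\delta\varrho^2.\tag{18}$$

*Case $\Delta\ge\sigma_1$.* Here $1/\kappa\le\Delta\lesssim\varrho^2$, by (9). The contribution of $q_1$ to $\mathcal I$ is $\lesssim\delta\Delta$. That of $q_2$ equals $\int_t^{t'}\langle\dot q_2(\theta),x(t')-x(\theta)\rangle\,d\theta$, which is also $\lesssim\delta\Delta$ by (15). Finally,

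$$\|q(t')-q(t)\|^2/\kappa\lesssim(\delta^2+\delta^2\omega^2\Delta^2)/\kappa\lesssim\delta\Delta.$$

*Case $\Delta\le\sigma_1$.* Let $\theta,\theta'$ lie between $t$ and $t'$, with $\chi(u(\theta))>0$. We first check that $\sigma(\theta')\lesssim\sigma_1$. Suppose $\theta'\le\theta$. From $\dot u\le1$ we get $u(\theta')\ge-3\tau-\sigma_1$. From $u\le4\tau$ and $\dot u\le1-\sigma/(M\sigma_1)$ we get

$$u(\theta')\le4\tau+\sigma(\theta')-\frac{\sigma(\theta')^2}{2M\sigma_1}.$$

These two inequalities force $\sigma(\theta')\lesssim\sigma_1$. If $\theta'>\theta$, use $\sigma(\theta')\le\sigma(\theta)+\sigma_1$.

Since $\dot x(\theta')=v(\theta'-\sigma(\theta'))$ and $\langle m,v\rangle=-\xi$, it follows that $|\langle m(\theta),\dot x(\theta')\rangle|\lesssim\omega\sigma_1$. Now $\dot q=G\dot x$ and $1/(\beta\xi)\le\Theta\le\kappa$, so

$$|\langle\dot q(\theta),\dot x(\theta')\rangle|+\|\dot q(\theta)\|^2/\kappa\lesssim\Theta\omega^2\sigma_1^2\le\delta\omega^2.$$

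This also holds when $\chi(u(\theta))=0$, because then $\dot q(\theta)=0$. Integration proves (18).

Subtract $\|x\|^2$ from the prescribed data. Because $A\succeq4I$ and $\|A\|\le5\delta\kappa$, the hypothesis of (E1) with constant $\kappa/4$ follows from

$$\big(\tfrac14-20\delta\big)\|x(t')-x(t)\|_A^2\ge|\mathcal I|+\tfrac4\kappa\|q(t')-q(t)\|^2.$$

This holds by (17) and (18).

We also prescribe value and gradient zero at the origin. For the origin paired with $x(t)$, the role of $\mathcal I$ is played by $\psi$ or $\langle q,x\rangle-\psi$. Both are $\lesssim\delta$ in absolute value, by (15) and by (18) applied to the times $0$ and $t$. Moreover $\|q\|^2/\kappa\lesssim\delta$ and $\|x\|_A\ge1$, so these pairs satisfy the hypothesis as well. Applying (E1) and adding back $\|x\|^2$ yields $\Psi\in\mathcal S^1_{2,\kappa/2}$ with the prescribed values and gradients on $K=x([0,t_*])\cup\{0\}$.

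• **Step 7: The Hessians are realized.** The matrix $G$ is Lipschitz in time, including across samples, because it depends only on $(t,v,u)$. By (11), the three remainders in (E2) are bounded by constant multiples of $\Delta$, $\Delta^2$ and $\Delta^3$. By (17), $\Delta$ is at most a constant multiple of $\|x(t')-x(t)\|$. These constants may depend on all the parameters.

Hence (E2) gives a function $\Phi$ with the prescribed data along the trajectory. Near the origin we take $\Phi=\frac12\|x\|_A^2$ instead. Since $G\succeq0$ and $\|G\|\lesssim\delta^7\kappa$, we have $2I\preceq A+G\preceq\frac\kappa2I$.

Lemma S.1 now gives $f\in\mathcal S^2_{1,\kappa}$ with minimizer $0$ and minimum $0$, whose forward-Euler trajectory for the given sampling times is the one constructed. We have $f(x_0)=\frac12\|\bar x(0)\|_A^2\ge2$ and $\|v_0\|^2=\eta^2+\rho^2\le1$. Finally, by (13) and $|\psi|\lesssim\delta$,

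$$|f(x(t))-e^{-2\eta t}f(x_0)|\lesssim\sqrt\delta.$$

Since $e^{-2\eta T}>0.8$, we get $\operatorname{gap}(t)\ge\frac12$ on $[0,t_*]$.

• **Step 8: The resisting oracle.** Suppose $t_0,\dots,t_k$ have been selected. Let $t_*$ be the largest time at which (7) holds if no further sample is taken, and let $f_k$ be the objective constructed for this schedule. Assume inductively that the trigger, run on $f_k$, samples exactly at $t_0,\dots,t_k$ during $[0,t_k]$. This is trivial for $k=0$.

If its next sampling time $t_{k+1}$ is at most $t_*$ and the budget in (7) allows another sample, append it. By Step 2, $f_{k+1}$ agrees with $f_k$ on $x([0,t_{k+1}])$. The definition of an event trigger then preserves the inductive assumption.

Otherwise take $f=f_k$. This happens after finitely many stages. In the run on $f$, every time satisfying (7) is at most $t_*$ and precedes $t_{k+1}$, so Step 7 gives $\operatorname{gap}(t)\ge\frac12$. ∎
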